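\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Efld}{E_{\rm fld}}
\newcommand{\Eind}{E_{\rm ind}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A $(\log N)^3$ threshold in mean-field optimal control\\ by a common force field}
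\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ Newtonian agents steered by one external field $u(t,x)$ and coupled by a Lipschitz mean-field force that does not depend on an agent's own velocity. The initial states are drawn independently from a bounded, compactly supported density. The field has Lipschitz constant at most $(\log N)^s$, and the bound on its amplitude diverges no faster than $\log\log N$. For Lipschitz running costs and convex control costs of superlinear power growth, we prove that the limit of the optimal control problem changes at $s=3$. For $0<s<3$ the values converge to that of the field-controlled Vlasov equation, which obeys Liouville's theorem. For $s>3$ the problems $\Gamma$-converge to the mean-field problem of Fornasier, Lisini, Orrieri and Savar\'e, in which every agent has its own control. The two limits differ already for harmonic oscillators. The exponent comes from a stability estimate: in a bounded force field with Lipschitz constant $\Lambda$, most nearby trajectories separate at an exponential rate of at most $\Lambda^{1/3}$, up to logarithms, instead of the Gronwall rate $\Lambda^{1/2}$.
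\end{abstract}

\noindent{\bf Keywords}: mean-field optimal control, $\Gamma$-convergence, Lipschitz feedback, Liouville's theorem, velocity averaging

\section{Introduction}

The optimal control of a large population of interacting agents is usually made tractable by passing to a mean-field model. For deterministic dynamics there are two ways of justifying this step. Fornasier and Solombrino \cite{FS} take as controls feedback fields whose size and Lipschitz constant are bounded independently of the number $N$ of agents. Fornasier, Lisini, Orrieri and Savar\'e \cite{FLOS} give each agent its own control and impose no regularity. In this paper we determine how much regularity separates the two theories when the controller acts through a force field, as an electric field acts on a beam of charges.

We study the system
\begin{equation}\label{eq:state}
\dot x_i=v_i,\qquad \dot v_i=F(x_i,\mu^N_t)+u(t,x_i),\qquad
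\mu^N_t=\frac1N\sum_{i=1}^N\delta_{z_i(t)},
\end{equation}
where $z_i=(x_i,v_i)\in\R^{2d}$ and $F$ describes the interaction. The controller knows the initial states and minimizes
\begin{equation}\label{eq:costN}
\cE^N(u):=\frac1T\int_0^T\frac1N\sum_{i=1}^N\Big(L(z_i(t),\mu^N_t)+\psi\big(u(t,x_i(t))\big)\Big)\dd t
\end{equation}
over the fields with $|u|\le A_N$ and $\Lip u(t,\cdot)\le\Lambda_N$. We call $E^N$ the infimum.

When $A_N$ and $\Lambda_N$ diverge there are two natural candidates for the limit. The formal one is the control of the Vlasov equation
\begin{equation}\label{eq:vlasov}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big((F(x,\mu_t)+u(t,x))\mu\big)=0
\end{equation}
by bounded Lipschitz fields. We call its value $\Efld$. By Liouville's theorem, such fields cannot increase the density in phase space, so they cannot drive a diffuse population to a common state.

A sufficiently irregular field, on the other hand, can be prescribed separately at each agent. The theory of \cite{FLOS} then suggests the equation
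\begin{equation}\label{eq:kinetic}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\big((F(x,\mu_t)+a(t,x,v))\mu\big)=0
\end{equation}
with an arbitrary measurable control $a$. We call its value $\Eind$. Friction, $a=-v$, is now admissible, and there is no constraint on phase volume. Our results have the following consequence.

\begin{theorem}\label{thm:intro}
Let $F$ and $L\ge0$ be Lipschitz, and let $\psi\ge0$ be convex, with $\psi(0)=0$ and growth of order $p>1$, as in \eqref{hp:L}--\eqref{hp:F}. Let the initial states be independent samples of a bounded, compactly supported density. Suppose that $A_N\to\infty$, that $A_N\le\log\log N$ for large $N$, and that $\Lambda_N=(\log N)^s$. Then, for every $d\ge1$ and $T>0$, almost surely
\[
\lim_{N\to\infty}E^N=
\begin{cases}
\Efld&\text{if }0<s<3,\\
\Eind&\text{if }s>3.
\end{cases}
\]
There are data, with $F(x,\mu)=-x$, for which $\Eind<\Efld$ for every $T>0$.
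\end{theorem}

Thus a field that does not depend on velocities, and that is almost constant on regions containing $N^{1-o(1)}$ agents, can perform as well as $N$ separate controls. Theorems \ref{thm:above} and \ref{thm:below} allow deterministic initial data, give $\Gamma$-convergence above the threshold, and locate the threshold up to a power of $\log\log N$.

The exponent has a simple heuristic explanation. The granularity of $\mu^N_0$ is a negative power of $N$. It can have a macroscopic effect only if trajectories separate at an exponential rate of order $\log N$. For second order equations, Gronwall's lemma in an anisotropic norm bounds this rate by $\Lambda^{1/2}$ (see e.g.\ \cite{LP}), which would point to $s=2$. However, a typical agent moves through a bounded field at a relative speed of order one. It sees a gradient of size $\Lambda$ that changes sign after times of order $1/\Lambda$, and whose integral over a time $\tau$ has size $(\Lambda\tau)^{1/2}$. Distances double when $\tau(\Lambda\tau)^{1/2}\sim1$, that is, at the rate $\Lambda^{1/3}$. For random fields this scaling is familiar from the theory of plasma turbulence \cite{Du}.

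The proof has two corresponding parts. Theorem \ref{thm:stability} shows that, up to logarithms, no bounded field exceeds this rate for most agents, even if it is tailored to them. Proposition \ref{prop:sorting} shows that an arbitrarily weak field with Lipschitz constant of order $(\log N)^3$ can gather most agents into prescribed nearby clusters in a short time. The clusters can then be steered separately.

The theory of \cite{FLOS} was developed further in \cite{CLOS}. Bonnet and Rossi \cite{BR} showed that, for smooth data and sufficiently convex control costs, optimal controls are Lipschitz uniformly in $N$. In their setting the feedback depends on the whole state. Finite ensembles are known to be controllable by a common input \cite{AS}, also for mechanical systems controlled by potentials \cite{KPS}, but these results are qualitative in $N$. The use of the granularity of a beam to circumvent Liouville's theorem is the principle of stochastic cooling \cite{vdM}.

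Our construction borrows the use of chaos for targeting from \cite{SOGY}, scattering on a resonance from \cite{Ne}, random phases as a source of expansion from \cite{BXY}, and the crossing argument for topological horseshoes from \cite{KY}. The closest predecessor of the stability estimate is the work of Champagnat and Jabin \cite{CJ}. They combined the logarithmic estimates of \cite{CDL} with averaging in time to treat bounded forces in $H^{3/4}$. The exponent $1/3$ requires the full gain of half a derivative, which is classical along straight lines \cite{GLPS}, to hold along the actual trajectories. We obtain it, up to logarithms, by an induction on scales in the spirit of \cite{PS}, and we handle averaged fields by an integration by parts similar to that of \cite{CG}.

Section 2 fixes the notation, and Section 3 contains the precise statements and two examples. Section 4 constructs the field that sorts finitely many agents. Section 5 proves the stability estimate. The limit theorems are deduced in Section 6.

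\section{Notation and preliminary results}

\subsection{Probability measures and Newtonian flows}

We fix $T>0$ and write $z=(x,v)\in\R^{2d}$. For a separable Banach space $\mathbb B$, we denote by $\cP_p(\mathbb B)$ the probability measures with finite $p$-th moment, endowed with the Wasserstein distance $W_p$. Convergence in $W_p$ implies convergence of the integrals of continuous functions with growth of order at most $p$. We abbreviate $\cP_1=\cP_1(\R^{2d})$.

A \emph{field} is a Borel map $b=b(t,x)$ with values in $\R^d$, and $\Lip b:=\sup_t\Lip b(t,\cdot)$. We set
\[
\sU(A,\Lambda):=\big\{u:[0,T]\times\R^d\to\R^d\ \text{Borel}:\ |u|\le A,\ \Lip u\le\Lambda\big\},
\qquad \sU:=\bigcup_{A,\Lambda}\sU(A,\Lambda).
\]
If $\Lip b<\infty$ and $b(\cdot,0)$ is bounded, the equation $\ddot x=b(t,x)$ generates a flow of homeomorphisms of $\R^{2d}$. By Liouville's theorem this flow preserves the Lebesgue measure.

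We often integrate by parts in the form
\begin{equation}\label{eq:ibp}
\int_s^t\phi\,g\dd r=\phi(s)\int_s^t g\dd r+\int_s^t\dot\phi(r)\Big(\int_r^t g\Big)\dd r,
\end{equation}
for $\phi$ absolutely continuous and $g$ integrable.

\subsection{Functions with localized spectrum}

In this subsection and in Section 5, $|\cdot|$ is the maximum norm on vectors. Elsewhere it is the Euclidean norm. The length of a multi-index $\alpha$ is denoted by $|\alpha|$ as usual.

For an interval $I$ and $k\ge1$, let $\cH_k(I)$ be the space of $g\in L^2(I\times\R^d)$ whose Fourier transform in $x$ is supported in $\{k/2\le|\xi|\le2k\}$. For a.e.\ $s$ the function $g(s,\cdot)$ is entire, and
\begin{equation}\label{eq:bernstein}
\|\partial^\alpha g(s,\cdot)\|_{L^2}\le(2k)^{|\alpha|}\|g(s,\cdot)\|_{L^2},\qquad
\|g(s,\cdot)\|_{L^\infty}\le Ck^{d/2}\|g(s,\cdot)\|_{L^2}.
\end{equation}
These bounds justify the termwise integration of Taylor series below. Moreover, for every measure $\rho$ on $\R^d$,
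\begin{equation}\label{eq:sampling}
\int|g(s,x)|^2\dd\rho(x)\le C\,k^d\sup_{y}\rho\{x:|x-y|\le1/k\}\;\|g(s,\cdot)\|_{L^2}^2 .
\end{equation}
Indeed $g=g*\varphi_k$, where $\varphi_k=k^d\varphi(k\,\cdot)$ for a fixed Schwartz function $\varphi$, and hence $|g|^2\le C|g|^2*|\varphi_k|$.

\section{The optimal control problems and main results}

\paragraph{Cost functional.}
The running cost $L:\R^{2d}\times\cP_1\to[0,\infty)$ and the convex function $\psi:\R^d\to[0,\infty)$ satisfy, for some $C_0>0$ and $p>1$,
\begin{gather}
|L(z,\mu)-L(z',\mu')|\le C_0\big(|z-z'|+W_1(\mu,\mu')\big),\label{hp:L}\\
\psi(0)=0,\qquad C_0^{-1}|u|^p-1\le\psi(u)\le C_0(1+|u|^p).\label{hp:psi}
\end{gather}
By convexity, the Lipschitz constant of $\psi$ on a ball of radius $B\ge1$ centred at $0$ is at most $CB^{p-1}$.

\paragraph{The constraints.}
The interaction $F:\R^d\times\cP_1\to\R^d$ satisfies
\begin{equation}\label{hp:F}
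|F(x,\mu)-F(x',\mu')|\le C_0\big(|x-x'|+W_1(\mu,\mu')\big).
\end{equation}
The initial states may depend on $N$. We assume that, for some $R\ge1$,
\begin{equation}\label{hp:init}
|z_i(0)|\le R\quad\text{for all }i\text{ and }N,\qquad W_1(\mu^N_0,\mu_0)\to0 .
\end{equation}
Conditions \eqref{hp:L}--\eqref{hp:init} are in force throughout. Each $u\in\sU$ determines a unique solution of \eqref{eq:state}, and with it the curve $\mu^N$ and the control measure
\[
\nu^N:=\frac{\mathrm dt}{T}\otimes\frac1N\sum_{i=1}^Nu(t,x_i(t))\,\delta_{z_i(t)} .
\]

\paragraph{The minimum problems.}
The finite agent problem is
\[
E^N:=\inf\{\cE^N(u):u\in\sU(A_N,\Lambda_N)\}.
\]
Following \cite{FLOS}, let $\sA(\mu_0)$ be the set of pairs $(\mu,\nu)$, where $\mu\in AC([0,T];\cP_1)$ starts at $\mu_0$ and $\nu=\frac{\mathrm dt}T\otimes a(t,\cdot)\mu_t$, such that \eqref{eq:kinetic} holds in the sense of distributions and
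\[
\cE(\mu,\nu):=\frac1T\int_0^T\!\!\int\big(L(z,\mu_t)+\psi(a(t,z))\big)\dd\mu_t(z)\dd t<\infty .
\]
For $u\in\sU$, equation \eqref{eq:vlasov} has a unique compactly supported solution $\mu[u]$ starting at $\mu_0$, which depends continuously in $W_1$ on the initial datum \cite{Do}. We denote by $\cJ(u)$ its cost $\cE$, computed with $a(t,x,v)=u(t,x)$. The two limit values are
\[
\Eind:=\inf_{\sA(\mu_0)}\cE\ \le\ \Efld:=\inf_{\sU}\cJ .
\]
We write $(\mu^N,\nu^N)\to(\mu,\nu)$ when $\sup_tW_1(\mu^N_t,\mu_t)\to0$ and $\nu^N$ converges weakly$^*$ to $\nu$.

\paragraph{Main results.}

\begin{theorem}[$\Gamma$-convergence above the threshold]\label{thm:above}
Assume that, for some $\beta>0$ and all large $N$,
\begin{equation}\label{hp:sep}
|x_i(0)-x_j(0)|\ge N^{-\beta}\qquad\text{whenever }i\ne j .
\end{equation}
Let $A_N\to\infty$ and $\Lambda_N/(\log N)^3\to\infty$. Then:
\begin{enumerate}
\item Every sequence $u^N\in\sU(A_N,\Lambda_N)$ with bounded costs has a subsequence along which $(\mu^N,\nu^N)$ converges to some $(\mu,\nu)\in\sA(\mu_0)$. Along any such subsequence, $\liminf\cE^N(u^N)\ge\cE(\mu,\nu)$.
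\item For every $(\mu,\nu)\in\sA(\mu_0)$ there are $u^N\in\sU(A_N,\Lambda_N)$ such that $(\mu^N,\nu^N)\to(\mu,\nu)$ and $\cE^N(u^N)\to\cE(\mu,\nu)$.
\item $E^N\to\Eind$. If $\cE^N(u^N)-E^N\to0$ with $u^N\in\sU(A_N,\Lambda_N)$, then all limit points of $(\mu^N,\nu^N)$ minimize $\cE$ in $\sA(\mu_0)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Convergence below the threshold]\label{thm:below}
There is $q=q(d,p)$ with the following property. Assume that $\mu_0$ has a bounded density $f_0$ and that, for some $\gamma>0$ and all large $N$,
\begin{equation}\label{hp:rate}
W_1(\mu^N_0,\mu_0)\le N^{-\gamma}.
\end{equation}
Let $A_N,\Lambda_N\to\infty$ satisfy, for large $N$,
\[
A_N\le\log\log N,\qquad \Lambda_N\le\frac{(\log N)^3}{(\log\log N)^{q}} .
\]
Then for every sequence $u^N\in\sU(A_N,\Lambda_N)$ there are fields $\tilde u^N\in\sU$ such that
\begin{equation}\label{eq:shadow}
\sup|\tilde u^N-u^N|+\sup_tW_1\big(\mu^N_t,\mu_t[\tilde u^N]\big)+\big|\cE^N(u^N)-\cJ(\tilde u^N)\big|\longrightarrow0 .
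\end{equation}
Moreover $E^N\to\Efld$, and every limit point of $\mu^N_t$ has a density bounded by $\|f_0\|_{L^\infty}$.
\end{theorem}

Theorem \ref{thm:below} rests on the next estimate. It makes no assumption on the law of $Z'$, which in our application is an empirical measure.

\begin{theorem}[Stability at the rate $\Lambda^{1/3}$]\label{thm:stability}
Let $\kappa:=1/(8d+6)$. There are $q_0=q_0(d)$ and $C=C(d,T)$ with the following property. Let $B\ge1$, $\delta>0$, $3\le\Lambda\le\delta^{-\kappa}$ and $b\in\sU(B,\Lambda)$. Let $Z=(X,\dot X)$ and $Z'=(X',\dot X')$ be random solutions of $\ddot x=b(t,x)$. Assume that $|Z_0|\le B$ and that $Z_0$ has a density bounded by $D_0$. Then
\[
\PP\Big(|Z_0-Z_0'|\le\delta,\ \ \sup_{t\le T}|Z_t-Z_t'|>B\sqrt\delta\Big)
\le C D_0B^{2d}\,\frac{\Lambda^{1/3}(\log\Lambda)^{q_0}}{\log(1/\delta)} .
\]
\end{theorem}

We do not identify the limit in the window left between Theorems \ref{thm:above} and \ref{thm:below}. The proof of Theorem \ref{thm:below} uses the amplitude bound. Both proofs use that $F$ is independent of the agent's own velocity, so they do not cover alignment models.

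\subsection{Examples}\label{sec:examples}

\paragraph{Independent initial states.}
Let the $z_i(0)$ be independent, with a common bounded and compactly supported density. The probability that \eqref{hp:sep} fails is at most $CN^{2-\beta d}$, which is summable for $\beta=4$.

Next, cover the support by $O(N^{2d\gamma'})$ disjoint cubes of side $N^{-\gamma'}$. By Hoeffding's inequality, outside events of summable probability, $\mu^N_0$ and $\mu_0$ differ by at most $N^{-1/3}$ on each cube. In that case $W_1(\mu^N_0,\mu_0)\le C(N^{-\gamma'}+N^{2d\gamma'-1/3})$. Taking $\gamma'$ small, we see that \eqref{hp:init}, \eqref{hp:sep} and \eqref{hp:rate} hold almost surely.

\paragraph{Cooling harmonic oscillators.}
Take $F(x,\mu)=-x$, $L(z,\mu)=\min\{|z|^2,1\}$ and $\psi(u)=|u|^2$. Let $\mu_0$ be uniform on the unit ball of $\R^{2d}$. This measure is stationary for $u=0$, and it minimizes $\int L\dd\mu$ among the probability densities bounded by $\|f_0\|_{L^\infty}$. Liouville's theorem therefore gives
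\[
\Efld=\int|z|^2\dd\mu_0=\frac d{d+1}.
\]
Under the control $a=-\eta v$ with $\eta>0$, the support stays in the unit ball and $\frac{\mathrm d}{\mathrm dt}\int|z|^2\dd\mu_t=-2\eta\int|v|^2\dd\mu_t$. The cost is $\frac d{d+1}(1-\eta T/2)+O(\eta^2)$, so $\Eind<\Efld$ for every $T>0$. The choice $\eta=1$ shows that $\Eind=O(1/T)$ as $T\to\infty$.

\medskip
Theorem \ref{thm:intro} follows from these two examples and Theorems \ref{thm:above} and \ref{thm:below}.

\section{The finite dimensional problem}

This section deals with free particles and proves the following result. It is essential that $\delta$ does not depend on $N$.

\begin{proposition}[Sorting]\label{prop:sorting}
Let $R\ge1$, $\beta>0$ and $\eta,\theta\in(0,1)$. There are $\delta>0$ and $C$ such that the following holds for all large $N$. Consider $n\le N$ states $z_i=(x_i,v_i)$ and targets $z_i^*=(x_i^*,v_i^*)$ with
\[
|v_i|\le R,\qquad |x_i-x_j|\ge N^{-\beta}\quad(i\ne j),\qquad |z_i^*-z_i|\le\delta .
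\]
Then there is a field $w$ on $[0,\theta]\times\R^d$, with $|w|\le\eta$ and $\Lip w\le C(\log N)^3$, such that the solutions of $\ddot x=w(t,x)$ starting from the $z_i$ satisfy
\[
\big|z_i(\theta)-(x_i^*+\theta v_i^*,v_i^*)\big|\le\frac1{\log N}
\]
for at least $(1-\eta)n$ indices $i$.
\end{proposition}

After a very short initial interval, the field will act separately on each coordinate. In the next two subsections we therefore take $d=1$, and we fix a bound $V\ge1$ for the velocities.

\subsection{An accelerating wave}

Let $\eps>0$ be a small absolute constant. Given $K,\ell>0$ with $K\ell\le\eps^3$ and a phase $\vartheta$, the \emph{$(K,\ell)$-pulse} is the field
\begin{equation}\label{eq:pulse}
w(t,x)=\mathsf a\cos\Big(\frac{x-y(t)}\ell+\vartheta\Big),\qquad 0\le t\le\sigma:=\frac\eps K,
\end{equation}
where
\[
y(t):=2V\Big(\frac{t^2}\sigma-t\Big),\qquad \mathsf a:=\Big(\frac{2V}{\pi\eps}\,K^3\ell\Big)^{1/2}.
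\]
The speed of this wave sweeps the interval $[-2V,2V]$, so every particle resonates with it once. For $z=(x,v)$ we put
\[
\Theta(z):=\vartheta+\frac x\ell+\frac{\sigma(v+2V)^2}{8V\ell}-\frac\pi4,
\]
and we note that
\begin{equation}\label{eq:Thetav}
|\partial_v\Theta|\le\frac\eps{K\ell}\qquad\text{if }|v|\le V .
\end{equation}

\begin{lemma}\label{lem:pulse}
Let $z(t)$ be a trajectory of the pulse with $|v(0)|\le V$, and let $\Theta=\Theta(z(0))$. Then
\begin{equation}\label{eq:kick}
\sup_{t\le\sigma}|v(t)-v(0)|\le CK\ell,\qquad v(\sigma)-v(0)=K\ell\big(\cos\Theta+O(\eps)\big).
\end{equation}
Let $z'(t)$ be another trajectory, and put $\xi=x'-x$ and $\zeta=(v'-v)/K$. If $D:=\max\{|\xi(0)|,|\zeta(0)|\}\le\eps\ell$, then
\begin{equation}\label{eq:twokick}
\xi(\sigma)=\xi(0)+O(\eps D),\qquad \zeta(\sigma)=\zeta(0)-\xi(0)\sin\Theta+O(\eps D).
\end{equation}
The constants are absolute and do not depend on $\eps$.
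\end{lemma}

\begin{proof}
Set
\[
W(t):=\mathsf a\int_0^t\exp\Big(i\,\frac{x(s)-y(s)}\ell+i\vartheta\Big)\dd s,
\]
so that $v(t)-v(0)=\operatorname{Re}W(t)$. Let $W_0$ be the same integral with $x(s)$ replaced by $x(0)+sv$, where $v=v(0)$. Completing the square,
\[
sv-y(s)=\frac{\sigma(v+2V)^2}{8V}-\frac{2V}\sigma(s-s_v)^2,\qquad
s_v:=\frac{\sigma(v+2V)}{4V}\in\Big[\frac\sigma4,\frac{3\sigma}4\Big].
\]
The substitution $r=(s-s_v)\sqrt{2V/(\sigma\ell)}$ turns $W_0(t)$ into $\pi^{-1/2}K\ell\,e^{i(\Theta+\pi/4)}\int e^{-ir^2}\dd r$. For $t=\sigma$ the range of integration contains $[-1/(3\eps),1/(3\eps)]$, because $K\ell\le\eps^3$. The Fresnel integral has bounded partial integrals, tails of order $1/|r|$, and total value $\sqrt\pi e^{-i\pi/4}$. Hence
\[
\sup|W_0|\le CK\ell,\qquad W_0(\sigma)=K\ell\big(e^{i\Theta}+O(\eps)\big).
\]

Let $h(t):=x(t)-x(0)-tv$. Then $\dot h=\operatorname{Re}W$ and $\dot W-\dot W_0=(e^{ih/\ell}-1)\dot W_0$. By \eqref{eq:ibp},
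\[
\sup|W-W_0|\le CK\sigma\sup|W|=C\eps\sup|W|.
\]
For small $\eps$, the function $W$ therefore satisfies the same two estimates as $W_0$. This proves \eqref{eq:kick}.

For the second claim, we have $\dot\xi=K\zeta$ and $K\dot\zeta=\operatorname{Re}[(e^{i\xi/\ell}-1)\dot W]$. Using \eqref{eq:ibp} again,
\[
\zeta(t)-\zeta(0)=K^{-1}\operatorname{Re}\big[(e^{i\xi(0)/\ell}-1)W(t)\big]+O(\eps\sup|\zeta|).
\]
It follows that $\sup|\zeta|\le CD$, which gives the estimate for $\xi$. For the estimate on $\zeta$, take $t=\sigma$ and use $e^{i\xi(0)/\ell}-1=i\ell^{-1}\xi(0)(1+O(\eps))$.
\end{proof}

\subsection{Stretching and steering arcs}

An \emph{arc} is a continuous, nonconstant path in the phase plane, defined on a compact interval. Given $K$ and $\ell$, we use the norm $\|(x,v)\|_K:=\max\{|x|,|v|/K\}$. We denote by $D(\Gamma)$ the minimum of $\eps\ell$ and the diameter of the arc $\Gamma$ in this norm.

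A \emph{random step} consists of a $(K,\ell)$-pulse with $\vartheta$ uniform in $[0,2\pi]$, followed by a free flight of duration $s/K$. Here $s$ is uniform in $[0,M]$ and independent of $\vartheta$.

\begin{lemma}\label{lem:stretch}
Let $M$ be a sufficiently large absolute constant, and let $\eps\le1/M$. If $\Gamma\subset\{|v|\le V\}$ is an arc and $\Gamma'$ is its image under a random step, then
\[
\EE\,D(\Gamma')^{-1/12}\le\tfrac12D(\Gamma)^{-1/12}+(\eps\ell)^{-1/12}.
\]
\end{lemma}

\begin{proof}
By connectedness, $\Gamma$ contains two points at distance exactly $D=D(\Gamma)$. We use the notation of Lemma \ref{lem:pulse} for them. The angle $\Theta$ is uniform modulo $2\pi$, and
\[
\PP\big(|\zeta(0)-\xi(0)\sin\Theta|\le tD\big)\le C\sqrt t\qquad\text{for all }t>0 .
\]
Indeed, if $|\xi(0)|\le D/2$ then $|\zeta(0)-\xi(0)\sin\Theta|\ge D/2$. Otherwise the event confines $\sin\Theta$ to an interval of length $4t$.

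By \eqref{eq:twokick}, we thus have $|\zeta(\sigma)|\ge M^{-1/3}D$ outside an event of probability $CM^{-1/6}$. Given such a phase, the final difference of positions $\xi(\sigma)+s\zeta(\sigma)$ has modulus at least $M^{2/3}|\zeta(\sigma)|$ outside an event of probability $2M^{-1/3}$. So the final distance $D'$ of the two points is at least $M^{1/3}D$ with probability at least $1-CM^{-1/6}$.

In all cases, \eqref{eq:twokick} shows that the distance after the pulse is at least $D/3$, and hence $D'\ge D/(6M)$. Therefore
\[
\EE\,(D')^{-1/12}\le\big(M^{-1/36}+CM^{-1/6}(6M)^{1/12}\big)D^{-1/12}\le\tfrac12D^{-1/12}
\]
for $M$ large. Since $D(\Gamma')\ge\min\{D',\eps\ell\}$, the lemma follows.
\end{proof}

Once an arc is longer than a wavelength, it can be steered deterministically. Let $\omega>0$ satisfy $250\,\omega\le\eps^3$. For $\tau>0$ and $\bar z=(\bar x,\bar v)$ define the box
\[
\mathsf B(\bar z,\tau):=\big\{|x-\bar x|\le\omega\tau^3,\ |v-\bar v|\le100\,\omega\tau^2\big\}.
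\]
An arc \emph{crosses} the box if it lies in the box and meets both sides $x=\bar x\pm\omega\tau^3$. For $\tau\le1$, the \emph{$\tau$-step} is the pulse with $K=1000/\tau$, $\ell=\omega\tau^3/4$ and $\vartheta=0$, followed by a free flight up to the total time $\tau$.

\begin{lemma}\label{lem:steer}
Let $\tau\le1$, and let $\Gamma\subset\{|v|\le V\}$ cross $\mathsf B(\bar z,\tau)$. Suppose that
\[
\tau/2\le\tau'\le2\tau,\qquad |\bar x'-\bar x-\tau\bar v|\le\omega\tau^3,\qquad|\bar v'-\bar v|\le\omega\tau^2 .
\]
Then the image of $\Gamma$ under the $\tau$-step has a subarc that crosses $\mathsf B(\bar z',\tau')$.
\end{lemma}

\begin{proof}
Put $r=\omega\tau^3$, so that $K\ell=250r/\tau$. By \eqref{eq:Thetav}, the phase $\Theta$ varies along $\Gamma$ by at least $2r/\ell-\eps>2\pi$. Hence $\cos\Theta$ takes both values $\pm1$ on $\Gamma$. By \eqref{eq:kick}, every trajectory starting on $\Gamma$ satisfies
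\begin{equation}\label{eq:step}
v(\tau)=v(0)+\frac{250r}\tau\big(\cos\Theta+O(\eps)\big),\qquad x(\tau)=x(0)+\tau v(\tau)+O(\eps r).
\end{equation}
For $\eps$ small, $x(\tau)-\bar x'$ therefore differs from $250r\cos\Theta$ by at most $103r$.

Since $\omega\tau'^3\le8r$, the image has a subarc that lies in the strip $|x-\bar x'|\le\omega\tau'^3$ and joins its two sides. On this subarc the second identity in \eqref{eq:step} gives $|v(\tau)-\bar v|\le11r/\tau$. Hence $|v(\tau)-\bar v'|\le12\,\omega\tau^2\le100\,\omega\tau'^2$.
\end{proof}

From now on $M$ and $\eps$ are fixed so that the three lemmas hold.

\subsection{Proof of Proposition \ref{prop:sorting}}

\noindent STEP 1: (\textbf{Parameters.})
Let $V=R+1$. Choose $c\in(0,\eps]$ such that
\[
d\,\big(3(c/\eps)^{1/12}+4c\big)\le\eta .
\]
Choose $\omega\le\eps^3/250$ so small that every pulse with $K^3\ell\le10^9\omega$ has amplitude $\mathsf a\le\eta/\sqrt d$. Set
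\[
\tau_*:=\theta/6,\qquad\delta:=\omega\tau_*^3/4,\qquad m:=\lceil\beta\log_2N\rceil .
\]
Let $\tau_0$ be the largest number of the form $2^{-j}\tau_*$, $j\ge1$, such that $(m+1)(M+1)\tau_0/c\le\theta/4$. Then $\tau_0$ is comparable to $1/\log N$. All the fields below are bounded by $\eta$, so all speeds remain at most $V$.

\medskip\noindent STEP 2: (\textbf{Microscopic freedom.})
Let $r_N=N^{-\beta}/2$ and $h=r_N/(2V)$. On $[0,h]$ we use the field
\[
w(t,x)=\sum_{i=1}^n\min\big\{1,\,(2-2|x-x_i|/r_N)_+\big\}\,e_i,\qquad e_i\in[0,r_N]^d .
\]
The terms are nonzero on disjoint balls, so $|w|\le\sqrt d\,r_N$ and $\Lip w\le C$. The $i$-th particle stays in the ball where $w=e_i$, and it arrives at $(x_i+hv_i+h^2e_i/2,\ v_i+he_i)$.

As $e_i$ varies, this state ranges over a product of $d$ segments, one in each coordinate phase plane. Each of these $nd$ segments has width $h^2r_N/2\ge C^{-1}N^{-3\beta}$ in position.

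After time $h$ we use a field of the form
\[
w(t,x)=\big(w_1(t,x^1),\dots,w_1(t,x^d)\big),
\]
so the segments evolve as arcs under a single one-dimensional field $w_1$. We first construct $w_1$ and choose the $e_i$ at the end.

\medskip\noindent STEP 3: (\textbf{Stretching.})
Apply $m$ independent random steps with
\[
K=c/\tau_0,\qquad\ell=2\omega\tau_0^3/c^2 .
\]
Here $K^3\ell=2c\,\omega$, and $K\ell\le\eps^3$ for large $N$. Iterating Lemma \ref{lem:stretch}, we find that each of the resulting arcs satisfies
\[
\EE\,D^{-1/12}\le C\,2^{-m}N^{\beta/4}+2(\eps\ell)^{-1/12}\le3(\eps\ell)^{-1/12}.
\]
By Markov's inequality we can fix a realization in which at most a fraction $3(c/\eps)^{1/12}$ of the arcs have diameter less than $c\ell$. In each of the other arcs, select a subarc from a point $P$ to a point $P'$ with $\|P'-P\|_K=c\ell$, which stays within distance $c\ell$ of $P$.

We add one more free flight, of duration $s/K$ with $s\in[0,1]$. For each selected subarc, the positions of $P$ and $P'$ then differ by at least $c^2\ell=2\omega\tau_0^3$, unless $s$ lies in a set of measure at most $4c$. Fix $s$ so that this fails for at most a fraction $4c$ of the arcs, and call the remaining arcs \emph{good}.

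On a selected subarc, the velocities differ from that of $P$ by at most $Kc\ell=2\omega\tau_0^2$. Hence, at a common time $t_1\le\theta/2$, every good arc has a subarc that crosses some box $\mathsf B(\bar z,\tau_0)$.

Up to time $t_1$ the velocities have changed by at most $hr_N+CmK\ell=O(1/\log N)$. Consider the free trajectory that passes through $\bar z$ at time $t_1$, and the free trajectory that starts at time $0$ from the corresponding coordinates of $z_i^*$. On $[0,\theta]$ they differ, in position and in velocity, by at most
\begin{equation}\label{eq:lines}
2\delta+O(1/\log N)\le\omega\tau_*^3 .
\end{equation}

\medskip\noindent STEP 4: (\textbf{Steering.})
Apply in succession the $\tau$-steps with
\[
\tau=\tau_0,\ 2\tau_0,\ \dots,\ \tau_*/2,\ \tau_*,\ \tau_*/2,\ \dots,\ 2\tau_0 .
\]
They last at most $3\tau_*=\theta/2$. After them we let $w_1=0$ up to time $\theta$.

For each good arc we use Lemma \ref{lem:steer} repeatedly. Until the step of length $\tau_*$ begins, we centre the boxes on the first free trajectory of Step 3. From the end of that step on, we centre them on the second one. The change is allowed by \eqref{eq:lines}.

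The last box has parameter $\tau_0$. Thus every good segment contains a point whose image at time $\theta$ is within $O(\tau_0^2)$ of its target. We choose the corresponding component of $e_i$ so as to select this point. By the choice of $c$, at least $(1-\eta)n$ particles have all their $d$ segments good.

Finally, every pulse that we used has Lipschitz constant $\mathsf a/\ell\le C\tau_0^{-3}\le C(\log N)^3$. \qed

\section{Stability estimates}

We first prove an averaging estimate for families of curves whose \emph{differences} are almost affine. The curves themselves need not be close to lines on the scale of the oscillations. We then apply it to the trajectories of $\ddot x=b(t,x)$.

\subsection{Averaging along rigid families}

\begin{definition}
A set $\cX$ of $C^1$ curves $I\to\R^d$ is \emph{$(\lambda,\varrho)$-rigid} if the difference $\Delta$ of any two of its elements satisfies
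\begin{equation}\label{eq:rigid}
|\dot\Delta_t-\dot\Delta_s|\le\lambda\big(|\Delta_s|+(t-s)|\dot\Delta_s|\big)+\varrho\qquad\text{for all }s<t\text{ in }I .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:unit}
Let $V,h\ge1$, $0\le\lambda h\le1/8$ and $J=[0,h]$. Let $\pi$ be a Borel measure on $C^1(J;\R^d)$, concentrated on a $(\lambda,1/h)$-rigid set $\cX$ of curves with $|\dot X|\le V+2/h$. Assume that
\begin{equation}\label{eq:cell}
\pi\big\{|X_0-x|\le1,\ |\dot X_0-v|\le1/h\big\}\le h^{-d}\qquad\text{for all }x,v .
\end{equation}
Then, with $C=C(d,V)$ and $q_1=q_1(d)$,
\[
\int\Big|\int_Jg(s,X_s)\dd s\Big|^2\dd\pi(X)\le C(\log2h)^{q_1}\|g\|_{L^2}^2\qquad\text{for all }g\in\cH_1(J).
\]
\end{lemma}

\begin{proof}
Fix $\lambda$ and $V$. Let $\cN(h)$ be the supremum of the left-hand side over all admissible $\pi$ and all $g$ of norm one. If $h\le2$, then \eqref{eq:cell} and the velocity bound give $\pi\{|X_s-x|\le1\}\le C(d,V)$ for all $s$ and $x$. By \eqref{eq:sampling}, it follows that $\cN(h)\le C(d,V)$.

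We shall prove that, for every integer $n$,
\begin{equation}\label{eq:recursion}
\cN(h)\le C_1\,\cN(h/n)\qquad\text{if }2\le n\le h\text{ and }\lambda hn\le1/4,
\end{equation}
where $C_1$ depends only on $d$. This implies the lemma. Indeed, set $h_0=h$ and, as long as $h_j\ge2$,
\[
n_j=\min\{2^{2^j},\lfloor h_j\rfloor\},\qquad h_{j+1}=h_j/n_j .
\]
By induction, $\lambda h_j\le2^{-2^j}/4$ whenever $h_j\ge2$, so \eqref{eq:recursion} applies at each step. There are at most $2+\log_2\log_2(2h)$ steps.

To prove \eqref{eq:recursion}, put $h'=h/n$ and tile $\R^{2d}$ by translates of $Q_0:=[0,n)^d\times[0,1/h')^d$. For each tile $Q$ that contains the initial state of some curve of $\cX$, select one such curve $Y^Q$. Define
\[
Sg(Q,y,w):=\int_Jg(s,Y^Q_s+y+sw)\dd s,\qquad Q^*:=\{|y|\le2n,\ |w|\le2/h'\}.
\]
Let $\|S\|$ be the norm of $S$ as an operator from $\cH_1(J)$ to the space with norm $\big(\sum_Q\int_{Q^*}|\cdot|^2\dd y\dd w\big)^{1/2}$.

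\medskip\noindent STEP 1: (\textbf{Comparison with affine shifts.})
Let $X\in\cX$ start in $Q$, and put $\Delta=X-Y^Q$. By \eqref{eq:rigid}, $|\dot\Delta_t-\dot\Delta_0|\le2\lambda n+1/h\le2/h$. Consider any $(y,w)$ in the cell
\[
|y-\Delta_0|\le1,\qquad|w-\dot\Delta_0|\le1/h,
\]
which is contained in $Q^*$. Then $X_s=Y^Q_s+y+sw+e_s$, with $|e_s|\le4$ and $|\dot e_s|\le3/h$.

Expand $g$ in powers of $e_s$ and apply \eqref{eq:ibp} to each monomial. With $g_{\alpha,t}:=\mathbf 1_{s\ge t}\,\partial^\alpha g\in\cH_1(J)$, we obtain
\[
\Big|\int_Jg(s,X_s)\dd s\Big|\le
\sum_\alpha\frac{8^{|\alpha|}}{\alpha!}\Big(|Sg_{\alpha,0}|+\frac1h\int_0^h|Sg_{\alpha,t}|\dd t\Big)(Q,y,w).
\]
We square this inequality, average it over the cell, whose volume is $4^dh^{-d}$, and integrate with respect to $\pi$. By \eqref{eq:cell}, the curves whose cell contains a given $(Q,y,w)$ have measure at most $h^{-d}$. Minkowski's inequality and \eqref{eq:bernstein} now give
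\begin{equation}\label{eq:stepA}
\int\Big|\int_Jg(s,X_s)\dd s\Big|^2\dd\pi\le4e^{32d}\,\|S\|^2\,\|g\|_{L^2}^2 .
\end{equation}

\medskip\noindent STEP 2: (\textbf{Orthogonality in time.})
Split $J$ into the $n$ intervals $J_l=[lh',(l+1)h']$, and write accordingly $S=\sum_lS_l$. Fix a Schwartz function $\phi$ with $|\phi|\ge1$ on $\{|x|\le2\}$ and with $\hat\phi$ supported in $\{|\xi|\le1/4\}$. Set $\Phi(y,w):=\phi(y/n)\phi(h'w)$.

The function $S_lg(Q,\cdot,\cdot)$ is a superposition of plane waves with frequencies $(\xi,s\xi)$, where $1/2\le|\xi|\le2$ and $s\in J_l$. Hence the Fourier transform of $\Phi\,S_lg(Q,\cdot,\cdot)$ is supported in
\[
\big\{(\xi,\zeta):\ |\xi|\ge1/4,\ \ |\zeta-s\xi|\le h'/2\ \text{ for some }s\in J_l\big\}.
\]
The sets with indices $l$ and $l'$ are disjoint if $|l-l'|>5$. By Plancherel's theorem,
\begin{equation}\label{eq:stepB}
\sum_Q\int_{Q^*}|Sg|^2\le6\sum_l\sum_Q\int_{\R^{2d}}|\Phi|^2\,|S_lg|^2 .
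\end{equation}

\medskip\noindent STEP 3: (\textbf{Passing to the shorter intervals.})
Let $\pi'$ be the sum over $Q$ of the images of the Lebesgue measure on $Q_0$ under the maps $(y,w)\mapsto(Y^Q_s+y+sw)_{s\in J}$. We check that, on each $J_l$, a fixed multiple of $\pi'$ satisfies the hypotheses of the lemma with $h'$ in place of $h$.

The speeds are at most $V+2/h+1/h'\le V+2/h'$. The affine shifts do not change the left-hand side of \eqref{eq:rigid}, and they change the bracket on its right-hand side by at most $2n$. The new family is therefore rigid, with additive error $1/h+2\lambda n\le1/h'$.

It remains to bound the density. The distribution of $(X_s,\dot X_s)$ under $\pi'$ has a Lebesgue density that is a sum of indicator functions, one for each $Q$. Suppose that the sets of $Q$ and $Q'$ meet. Put $\Delta=Y^Q-Y^{Q'}$ and $H=|\Delta_0|+h|\dot\Delta_0|$. Then $|\Delta_s-s\dot\Delta_s|+h|\dot\Delta_s|\le2n$. By \eqref{eq:rigid},
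\[
h|\dot\Delta_s-\dot\Delta_0|\le H/8+1,\qquad|\Delta_s-s\dot\Delta_s-\Delta_0|\le2(H/8+1).
\]
Thus $H\le2n+3H/8+3$, and so $H\le6n$. For a given $Q$, this leaves only $C(d)$ possibilities for $Q'$. The density is therefore at most $C(d)$ at every time.

On the tile $Q_0+(nj,j'/h')$, with $j,j'\in\Z^d$, we have $|\Phi|^2\le C(1+|j|+|j'|)^{-2d-1}$. Moreover
\begin{align*}
\sum_Q\int_{Q_0+(nj,j'/h')}|S_lg|^2
&=\int\Big|\int_{J_l}g\big(s,X_s+nj+sj'/h'\big)\dd s\Big|^2\dd\pi'(X)\\
&\le C\,\cN(h')\,\|g\|^2_{L^2(J_l\times\R^d)},
\end{align*}
since a time-dependent translation preserves $\cH_1(J_l)$ and its norm. Summing over $j,j',l$ in \eqref{eq:stepB} gives $\|S\|^2\le C\cN(h')$. Together with \eqref{eq:stepA}, this proves \eqref{eq:recursion}.
\end{proof}

The next statement covers all frequencies and all subintervals. It also allows the measure to be singular below a scale $\varrho$.

\begin{proposition}\label{prop:average}
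Let $|I|\le1$, $0\le\lambda|I|\le1/8$, $0<\varrho\le1/2$ and $V\ge1$. Let $\pi$ be concentrated on a $(\lambda,\varrho)$-rigid set of curves on $I$ with $|\dot X|\le V$. Assume that
\begin{equation}\label{eq:nonconc}
\pi\big\{|X_s-x|\le r,\ |\dot X_s-v|\le r'\big\}\le(r+\varrho)^d(r'+\varrho)^d
\end{equation}
for all $s\in I$, $x,v\in\R^d$ and $r,r'>0$. Then, for $k\ge1$ and $g\in\cH_k(I)$,
\[
\int\sup_{J\subset I}\Big|\int_Jg(s,X_s)\dd s\Big|^2\dd\pi\le C\,\frac{(\log2k)^{q_1+2}}k\,(1+k\varrho)^{2d+1}\,\|g\|_{L^2}^2,
\]
where the supremum runs over intervals and $C=C(d,V)$.
\end{proposition}

\begin{proof}
We first show that every fixed interval $J\subset I$ of length $h\ge1/k$ satisfies
\begin{equation}\label{eq:fixedJ}
\int\Big|\int_Jg(s,X_s)\dd s\Big|^2\dd\pi\le C\,\frac{(\log2k)^{q_1}}k\,(1+k\varrho)^{2d+1}\,\|g\|^2_{L^2(J\times\R^d)} .
\end{equation}
Suppose that $kh\varrho\le1$, and dilate space and time by the factor $k$. Velocities are unchanged, while $\lambda$ becomes $\lambda/k$ and $h$ becomes $kh$. By \eqref{eq:nonconc}, the measure $k^d(1+k\varrho)^{-2d}\pi$ then satisfies the hypotheses of Lemma \ref{lem:unit}. The dilation multiplies the time integral by $k$ and $\|g\|_{L^2}^2$ by $k^{d+1}$. This gives \eqref{eq:fixedJ}, even with the exponent $2d$.

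If $kh\varrho>1$, split $J$ into $\lceil kh\varrho\rceil\le1+k\varrho$ equal parts. Their length lies between $1/k$ and $1/(k\varrho)$. The first case and the Cauchy--Schwarz inequality give \eqref{eq:fixedJ}.

Now let $m\le\log_2(2k)$ be the first generation of dyadic subintervals of $I$ with length less than $2/k$. Any $J\subset I$ is a union of at most two dyadic intervals from each earlier generation, together with a remainder covered by four intervals of generation $m$. For each earlier generation, we bound the largest squared integral by the sum over that generation and use \eqref{eq:fixedJ}. The square of the remainder is at most $Ck^{-1}\int_I|g(s,X_s)|^2\dd s$. By \eqref{eq:sampling} and \eqref{eq:nonconc}, its integral with respect to $\pi$ is at most $Ck^{-1}(1+k\varrho)^d\|g\|_{L^2}^2$. Adding these $m+1$ contributions in $L^2(\pi)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stability}}

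\noindent STEP 1: (\textbf{Reductions.})
We divide the trajectories by $B$, restrict $\PP$ to the event that the initial distance is at most $\delta$, and divide it by $D_0B^{2d}$. We are then reduced to $B=D_0=1$ and $|Z_0-Z'_0|\le\delta$, where $\PP$ is now a finite measure of mass at most $4^d$. We may assume that $\delta$ is small in terms of $d$ and $T$, since otherwise the claim is trivial.

Put $\varrho:=\delta^{1-\kappa}$. Let $T_*$ be the first time at which $|Z_t-Z_t'|=\varrho$, with $T_*=T$ if there is none. It suffices to bound the measure of the event $\{|Z_{T_*}-Z'_{T_*}|=\varrho\}$.

All trajectories stay in a region $|x|,|v|\le V=V(T)$. After a cutoff outside this region, $b$ has bounded support and $\Lip b\le C\Lambda$. Let $k_*$ be the largest power of two not exceeding $\Lambda/\delta$. A Littlewood--Paley decomposition in $x$ gives
\[
b=b_1+\sum_{k=2,4,\dots,k_*}b_k+b_*,
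\]
where the components of $b_k$ belong to $\cH_k([0,T])$ for $k\ge2$, and
\begin{equation}\label{eq:LP}
\Lip b_1\le C,\qquad\|b_k(t,\cdot)\|_{L^2}\le C\min\{1,\Lambda/k\},\qquad|b_*|\le C\delta .
\end{equation}
For a trajectory $X$ and an interval $I$, define
\[
m_I(X):=\sum_{k=2,4,\dots,k_*}\ \sum_\alpha\frac{k^{1-|\alpha|}}{\alpha!}\,\sup_{J\subset I}\Big|\int_J\partial^\alpha b_k(s,X_s)\dd s\Big| .
\]
By \eqref{eq:bernstein} this quantity is bounded uniformly in $I$. If $I$ is split into two intervals $I_1$ and $I_2$, then $m_I\le m_{I_1}+m_{I_2}$.

\medskip\noindent STEP 2: (\textbf{Small averages imply rigidity.})
Let $X,X'$ be any two trajectories, let $|I|\le1$, and let $s<t$ belong to $I$. Put $\Delta=X'-X$ and $D=|\Delta_s|+\int_s^t|\dot\Delta|$. We claim that
\begin{equation}\label{eq:twopoint}
|\dot\Delta_t-\dot\Delta_s|\le\big(C_2+m_I(X)+m_I(X')\big)D+C_2\delta,
\end{equation}
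with $C_2=C_2(d,T)\ge1$. The terms with $C_2$ come from $b_1$ and $b_*$.

If $kD>1$, we estimate the integrals of $b_k$ along $X$ and along $X'$ separately, using the terms $\alpha=0$ of $m_I$. If $kD\le1$, we write
\[
b_k(r,X'_r)-b_k(r,X_r)=\sum_{|\alpha|\ge1}\partial^\alpha b_k(r,X_r)\,\frac{\Delta_r^\alpha}{\alpha!}
\]
and apply \eqref{eq:ibp}. The sum of $|\Delta_s^\alpha|$ and the total variation of $\Delta^\alpha$ on $[s,t]$ is at most $D^{|\alpha|}\le Dk^{1-|\alpha|}$. This proves \eqref{eq:twopoint}.

Set $c_0=1/144$, and divide $[0,T]$ into $\lceil C_2T/c_0\rceil$ equal intervals. We call these intervals and their successive halves \emph{dyadic}. Suppose that $I$ is dyadic and that $|I|m_I\le4c_0$ for both trajectories. The coefficient of $D$ in \eqref{eq:twopoint} is then at most $9c_0/|I|=1/(16|I|)$. Moreover
\[
D\le|\Delta_s|+(t-s)|\dot\Delta_s|+|I|\sup_{s\le r\le t}|\dot\Delta_r-\dot\Delta_s| ,
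\]
and the supremum can be absorbed on the left. We conclude that
\begin{equation}\label{eq:XI}
\cX_I:=\{X:\ |I|\,m_I(X)\le4c_0\}\quad\text{is}\quad\Big(\frac1{8|I|},\,2C_2\delta\Big)\text{-rigid on }I .
\end{equation}

\medskip\noindent STEP 3: (\textbf{Rigidity implies small averages.})
Call a dyadic interval $I$ \emph{good} for $X$ if $|I|m_I(X)\le c_0$, and \emph{critical} for $X$ if $c_0<|I|m_I(X)\le4c_0$. Every dyadic interval that is not good contains a critical one. Indeed, all sufficiently short intervals are good, so there is a dyadic subinterval that is not good and has two good halves. By subadditivity it is critical.

We return to the random pair $X,X'$. Let $\pi$ be the law of $X|_I$ on the event $\{I\subset[0,T_*],\ X\in\cX_I\}$, or the analogous law for $X'$. By Liouville's theorem, $Z_s$ has density at most one. For $s\le T_*$ we also have $|Z'_s-Z_s|\le\varrho$. In both cases, therefore, $4^{-d}\pi$ satisfies \eqref{eq:nonconc}.

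Since $2C_2\delta\le\varrho$, we can apply Proposition \ref{prop:average}. With \eqref{eq:bernstein} and \eqref{eq:LP} it gives
\[
\|m_I\|_{L^2(\pi)}\le C|I|^{1/2}\sum_{k=2,4,\dots,k_*}k^{1/2}(\log2k)^{q_1/2+1}(1+k\varrho)^{d+1/2}\min\{1,\Lambda/k\}.
\]
If $1/\varrho\le k\le k_*$, the assumption $\Lambda\le\delta^{-\kappa}$ yields $k\varrho\le\delta^{-2\kappa}$ and $k/\Lambda\ge\delta^{2\kappa-1}$. Since $(2d+1)\kappa=(1-2\kappa)/4$, we get
\[
(1+k\varrho)^{d+1/2}\le C(1+k/\Lambda)^{1/4}\qquad\text{for all }k\le k_* .
\]
The sum is therefore dominated by the terms with $k$ comparable to $\Lambda$, and
\[
\|m_I\|^2_{L^2(\pi)}\le C|I|\,\Lambda',\qquad\Lambda':=\Lambda(\log\Lambda)^{q_1+2}.
\]

Let $n_*$ be the number of dyadic intervals contained in $[0,T_*]$ that are critical for $X$ or for $X'$. By Chebyshev's inequality, a given $I$ is counted on an event of measure at most $C\min\{1,|I|^3\Lambda'\}$. Summing over the dyadic lengths $\tau$, we obtain
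\begin{equation}\label{eq:count}
\int n_*\dd\PP\le C\sum_\tau\frac T\tau\min\{1,\tau^3\Lambda'\}\le C(\Lambda')^{1/3}.
\end{equation}

\medskip\noindent STEP 4: (\textbf{Conclusion.})
For each realization, start from the initial partition of $[0,T]$. Halve an interval whenever it is longer than $1/\Lambda$ and contains either $T_*$ or one of the $n_*$ critical intervals. At most $n_*+2$ intervals are halved in each of at most $C\log\Lambda$ generations. The final partition thus has at most $C(n_*+1)\log\Lambda$ elements.

Consider an element $I$ that meets $[0,T_*)$. If $|I|\le1/\Lambda$, Gronwall's lemma shows that $|Z-Z'|+\delta$ grows on $I$ by at most a constant factor. Otherwise $I\subset[0,T_*]$ and $I$ is good for both trajectories. By \eqref{eq:XI}, the same quantity then grows by at most the factor $C/|I|\le C\Lambda$. Consequently
\[
\log\frac{|Z_{T_*}-Z'_{T_*}|+\delta}\delta\le C(n_*+1)(\log\Lambda)^2 .
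\]
On the event $\{|Z_{T_*}-Z'_{T_*}|=\varrho\}$, the left-hand side is at least $\kappa\log(1/\delta)$. Markov's inequality and \eqref{eq:count} prove the theorem, with $q_0=2+(q_1+2)/3$. \qed

\section{Proof of the main theorems}

\subsection{Lagrangian description and approximation}

We recall the superposition principle \cite[Theorem 3.4]{AC}. Let $\mu_t$ be a narrowly continuous curve of probability measures that solves $\partial_t\mu+\nabla\cdot(\mathbf w\mu)=0$, with $\int_0^T\!\int|\mathbf w|\dd\mu_t\dd t<\infty$. Then $\mu_t$ is the law at time $t$ of a random absolutely continuous solution of $\dot Z=\mathbf w(t,Z)$.

As in \cite{FLOS}, we use this principle to describe a controlled population by a distribution of initial states and open-loop controls. This is a measure on the space
\[
\mathbb B:=\R^{2d}\times L^p(0,T;\R^d).
\]
The next lemma shows that a common field can reproduce any such distribution for agents that do not interact.

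\begin{lemma}\label{lem:independent}
Assume \eqref{hp:init} and \eqref{hp:sep}. Let $G$ be a continuous field on $[0,T]\times\R^d$ with $\Lip G<\infty$, and let $P\in\cP_p(\mathbb B)$ have first marginal $\mu_0$. For every $\eta_0>0$ there are a constant $C$ and, for large $N$, fields $u^N\in\sU(C,C(\log N)^3)$ such that the solutions of $\ddot x_i=G(t,x_i)+u^N(t,x_i)$ satisfy
\[
W_p(P^N,P)\le\eta_0,\qquad P^N:=\frac1N\sum_{i=1}^N\delta_{\left(z_i(0),\,u^N(\cdot,x_i(\cdot))\right)} .
\]
\end{lemma}

\begin{proof}
By density, we may assume that the second marginal of $P$ is carried by finitely many functions, all bounded by a constant $A$. Fix $\eta\in(0,1)$. We construct fields bounded by $A+2$ for which $\limsup W_p^p(P^N,P)\le C'\eta$, with $C'$ independent of $\eta$.

\medskip\noindent STEP 1: (\textbf{Localization.})
Choose finitely many disjoint compact cubes $Q\subset\R^d$ whose interiors carry mass at least $1-\eta$ for the position marginal of $\mu_0$. We take them so small that, on disjoint open neighbourhoods $Q'\supset Q$, the field $G(0,\cdot)$ is within $\eta/2$ of a constant $G_Q$. Let $\chi_Q:\R^d\to[0,1]$ be Lipschitz, compactly supported in $Q'$, and equal to one near $Q$.

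Choose $0<\theta<\min\{\eta,T\}$ so small that:
\begin{itemize}
\item $|G-G_Q|\le\eta$ on $[0,\theta]\times Q'$;
\item any curve that starts in $Q$ with speed at most $R$, and has acceleration at most $|G_Q|+1$, stays in $\{\chi_Q=1\}$ up to time $\theta$.
\end{itemize}
Let $\delta\le\eta$ be given by Proposition \ref{prop:sorting}. Choose finitely many disjoint open sets $O\subset\R^{2d}$ of diameter at most $\delta$, each contained in some $Q\times\R^d$, with total $\mu_0$-mass at least $1-2\eta$.

A \emph{type} is a pair $(O_j,\alpha_j)$, made of one of these sets and one of the control functions, such that $p_j:=P(O_j\times\{\alpha_j\})>0$. We number the types $j=1,\dots,m$ and denote by $Q_j$ the cube that corresponds to $O_j$. Since $\liminf\mu^N_0(O)\ge\mu_0(O)$, we can assign to the types disjoint groups of agents, where the $j$-th group consists of $(p_j-o(1))N$ agents starting in $O_j$.

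\medskip\noindent STEP 2: (\textbf{A field that steers one representative of each type.})
For $r>0$ and $\mathbf y=(y_1,\dots,y_m)$, set
\[
\chi_r(\mathbf y):=\min\Big\{1,\Big(r^{-1}\min_{j\ne l}|y_j-y_l|-2\Big)_+\Big\}.
\]
Starting from points $z^*_j\in O_j$, solve
\[
\ddot y_j=G_{Q_j}\quad\text{on }[0,\theta],\qquad
\ddot y_j=G(t,y_j)+\chi_r(\mathbf y)\,\alpha_j(t)\quad\text{on }[\theta,T].
\]
The forces depend only on positions, so the flow preserves the Lebesgue measure of $\R^{2dm}$. The solutions stay in a bounded set that does not depend on $r$.

If the $z_j^*$ are independent and uniform in the sets $O_j$, the expected measure of the set of times $\{t:\chi_r(\mathbf y(t))<1\}$ is therefore $O(r^d)$. We fix $r$ and the points $z_j^*$ so that this measure is at most $\eta$. For $t>\theta$ define
\[
u^N(t,x):=\chi_r(\mathbf y(t))\sum_{j=1}^m\Big(1-\frac{|x-y_j(t)|}r\Big)_+\alpha_j(t).
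\]
Whenever $\chi_r(\mathbf y(t))>0$, the terms of the sum have disjoint supports. This field is thus Lipschitz, bounded by $A$ and independent of $N$. The curves $y_j$ solve $\ddot y=G+u^N$ on $[\theta,T]$.

\medskip\noindent STEP 3: (\textbf{Gathering the groups.})
For each cube $Q$, apply Proposition \ref{prop:sorting} to the agents of the groups with $Q_j=Q$, giving the target $z_j^*$ to the whole $j$-th group. Let $w_Q$ be the resulting field. For $t\le\theta$ define
\[
u^N(t,x):=\sum_Q\chi_Q(x)\Big(G_Q-G(t,x)+w_Q\big(t,x-\tfrac12t^2G_Q\big)\Big).
\]
On this interval $|u^N|\le2\eta$ and $\Lip u^N\le C(\log N)^3$. By the choice of $\theta$, for every assigned agent that starts in $Q$ the curve $x_i(t)-\frac12t^2G_Q$ solves $\ddot x=w_Q(t,x)$.

Hence, apart from at most $(3\eta+o(1))N$ exceptions, every agent belongs to some group $j$ and is within $1/\log N$ of $(y_j,\dot y_j)$ at time $\theta$. After time $\theta$ the field does not depend on $N$, so such an agent remains within $O(1/\log N)$ of $(y_j,\dot y_j)$. Its control is therefore within $o(1)$ of $\alpha_j$, except on a set of times of measure at most $2\eta$.

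We couple these agents with the restriction of $P$ to $O_j\times\{\alpha_j\}$, and we couple the remaining mass arbitrarily. All initial states are bounded by $R$, and all controls by $A+2$. This gives $W_p^p(P^N,P)\le C'\eta+o(1)$.
\end{proof}

\subsection{$\Gamma$-convergence}

\begin{proof}[Proof of Theorem \ref{thm:above}]
\textbf{Compactness and the $\liminf$ inequality.}
A solution of \eqref{eq:state} is also a solution with the individual controls $u_i(t)=u^N(t,x_i(t))$, and it has the same cost. For individual controls, claim 1 is the content of \cite[Theorem 3.1]{FLOS} and of the $\liminf$ part of \cite[Theorem 3.2]{FLOS}. We apply these results in $\R^{2d}$, with drift $(v,F(x,\mu))$ and control subspace $\{0\}\times\R^d$. Their hypotheses hold: the drift is continuous with linear growth, only its controlled component depends on $\mu$, the cost $L$ is continuous and nonnegative, and $\psi$ is moderated by a multiple of $r\mapsto r^p$.

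\medskip\noindent\textbf{The $\limsup$ inequality.}
Let $(\mu,\nu)\in\sA(\mu_0)$ have control $a$, and freeze the interaction by setting $G(t,x):=F(x,\mu_t)$. The superposition principle provides a random solution $Z=(X,\dot X)$ of $\ddot X=G(t,X)+a(t,Z)$ with time marginals $\mu_t$. By \eqref{hp:psi}, the law $P$ of $(Z_0,a(\cdot,Z_\cdot))$ belongs to $\cP_p(\mathbb B)$.

Since $A_N\to\infty$ and $\Lambda_N/(\log N)^3\to\infty$, Lemma \ref{lem:independent} and a diagonal argument give fields $\hat u^N\in\sU(A_N/2,\Lambda_N/2)$ for which $W_p(P^N,P)\to0$. Let $\mu^N_t$ be the empirical measure of the corresponding trajectories.

The map that sends $(z,\alpha)\in\mathbb B$ to the solution $\mathcal Z(z,\alpha)\in C([0,T];\R^{2d})$ of $\ddot x=G(t,x)+\alpha(t)$ starting at $z$ is Lipschitz. Hence $\sup_tW_1(\mu^N_t,\mu_t)\to0$. Now set
\[
u^N(t,x):=\hat u^N(t,x)+F(x,\mu_t)-F(x,\mu^N_t).
\]
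The same trajectories solve the interacting system \eqref{eq:state} with the control $u^N$. By \eqref{hp:F}, the correction tends to zero uniformly and has Lipschitz constant at most $2C_0$. Thus $u^N\in\sU(A_N,\Lambda_N)$ for large $N$, and the measures $P^N$ formed with $u^N$ in place of $\hat u^N$ still converge to $P$ in $W_p$.

For a continuous, compactly supported test field $\varphi$, consider the functions
\[
(z,\alpha)\mapsto\frac1T\int_0^T\psi(\alpha(t))\dd t,\qquad
(z,\alpha)\mapsto\frac1T\int_0^T\varphi\big(t,\mathcal Z_t(z,\alpha)\big)\cdot\alpha(t)\dd t .
\]
They are continuous on $\mathbb B$ and have growth of order at most $p$. This gives the convergence of the control costs and of $\nu^N$ to $\nu$. The running costs converge by \eqref{hp:L}. Claim 2 is proved.

\medskip\noindent\textbf{Convergence of minima.}
The set $\sA(\mu_0)$ contains the uncontrolled solution, so claim 2 yields $\limsup E^N\le\Eind<\infty$. Claim 1, applied to almost minimizers, gives $\liminf E^N\ge\Eind$ and the minimality of their limit points.
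\end{proof}

\subsection{Convergence below the threshold}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Take $q:=3(q_0+2d+p+1)$. Given $u^N\in\sU(A_N,\Lambda_N)$, we now freeze the interaction along the finite system and set
\[
b(t,x):=F(x,\mu^N_t)+u^N(t,x).
\]
Let $(Z_0,Z_0')$ be an optimal coupling of $\mu_0$ and $\mu^N_0$ for $W_1$, and let $Z,Z'$ solve $\ddot x=b(t,x)$. Then $Z'_t$ has law $\mu^N_t$. Denote the law of $Z_t$ by $\tilde\mu^N_t$, and put
\[
\tilde u^N(t,x):=u^N(t,x)+F(x,\mu^N_t)-F(x,\tilde\mu^N_t).
\]
This field belongs to $\sU$, and $\tilde\mu^N=\mu[\tilde u^N]$ by construction.

By Gronwall's lemma, applied first to the agents and then to $Z$, all these trajectories stay in a ball of radius $CA_N$, on which $|b|\le C'A_N$. Let $B=C''\log\log N$ exceed both bounds. Composing $b$ with the projection onto the ball of radius $B$ does not change the trajectories. For large $N$ we can therefore apply Theorem \ref{thm:stability} with
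\[
\Lambda=C_0+\frac{(\log N)^3}{(\log\log N)^q},\qquad\delta=N^{-\gamma/2}.
\]
By \eqref{hp:rate}, $\PP(|Z_0-Z'_0|>\delta)\le\delta$. Hence
\[
\eta_N:=\PP\Big(\sup_t|Z_t-Z'_t|>B\sqrt\delta\Big)\le\delta+C(\log\log N)^{2d+q_0-q/3}\le C(\log\log N)^{-p-1}.
\]
It follows that
\[
\sup|\tilde u^N-u^N|\le C_0\sup_tW_1(\mu^N_t,\tilde\mu^N_t)\le CB\big(\sqrt\delta+\eta_N\big)\longrightarrow0,
\]
and, for every $t$,
\[
\EE\,\big|\tilde u^N(t,X_t)-u^N(t,X'_t)\big|\le CB\big(\Lambda\sqrt\delta+\eta_N\big).
\]
On the range of the two controls, $\psi$ has Lipschitz constant at most $CB^{p-1}$. Using also \eqref{hp:L}, we obtain
\[
\big|\cE^N(u^N)-\cJ(\tilde u^N)\big|\le CB^p\big(\Lambda\sqrt\delta+\eta_N\big)\longrightarrow0 .
\]
This proves \eqref{eq:shadow}.

Applied to almost minimizers, \eqref{eq:shadow} gives $\liminf E^N\ge\Efld$. Conversely, every fixed $u\in\sU$ is admissible for large $N$, and $\cE^N(u)\to\cJ(u)$ by the continuous dependence of \eqref{eq:vlasov} on its initial datum. Hence $E^N\to\Efld$.

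Finally, Liouville's theorem shows that $\tilde\mu^N_t$ has density at most $\|f_0\|_{L^\infty}$. This bound passes to weak limits, and by \eqref{eq:shadow} the sequences $\tilde\mu^N_t$ and $\mu^N_t$ have the same limit points.
\end{proof}

The exponent $1/3$ in Theorem \ref{thm:stability} cannot be lowered. With a smaller exponent, the last proof would apply to $\Lambda_N=(\log N)^s$ for some $s>3$. This would contradict Theorem \ref{thm:above} for the oscillators of Section \ref{sec:examples}.

\end{document}
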